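# Online Tenant-Grained Scheduling with Departures: What Each Additional Resource Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**—A cloud has $n$ racks, each with its own known capacity in each of $d$ resources, where $d$ is fixed. Requests arrive online, must all be placed, cannot migrate, and leave at unknown times. We study the best competitive ratio for the peak load, in the worst case over the capacities. For $d\ge2$, the only previous upper bound known to us is the trivial $O(n)$. For three resources, such as servers, bandwidth and power, we prove that the ratio is $\sqrt n$ up to powers of $\log n$. For two resources it falls to $\sqrt{\log n}$, up to powers of $\log\log n$. For $d\ge4$ it lies between $\Omega(n^{1-1/\lceil d/2\rceil})$ and $O(n^{1-1/(12d+12)})$. If requests never leave, it is $\Theta(\log\log n)$ for two resources and $\Theta(\log n)$ for three or more. Our algorithms are deterministic. The lower bounds also hold for randomized algorithms, and they use racks whose capacities differ widely.

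**Index Terms**—Request scheduling, heterogeneous racks, vector load balancing, temporary tasks, competitive ratio

## 1 Introduction

Tu, Zhao, Xu and Fang [1] proposed scheduling a cloud one tenant at a time. A tenant consists of identical unit requests, and each rack has its own limits on servers, bandwidth and power. Their online algorithm is stated to overload a rack by a factor logarithmic in the number $n$ of racks. They also give a rule for releasing resources when a tenant leaves, but their analysis covers arrivals only. This leaves two questions.

The first question is *what can be guaranteed when tenants leave*. With one resource, a constant competitive ratio is possible [2]. On unrelated machines, where a request may have an arbitrary size on each machine, the ratio is $\Omega(n/\log n)$ [3], and $O(n)$ is trivial. Heterogeneous racks with a few resources lie between these extremes. We know of no sublinear bound for them, even with two resources.

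The second question is *whether the logarithm is needed when tenants stay*. The lower bound of Im, Kell, Panigrahi and Shadloo [4] for heterogeneous machines uses a number of resources that grows with $n$. It therefore does not settle the case of two or three resources.

Table 1 gives our answers.

**TABLE 1. Optimal Competitive Ratio for $n$ Racks and a Fixed Number $d$ of Resources**

| $d$ | With departures: lower bound | With departures: upper bound | No departures |
|---|---|---|---|
| $1$ (known [2], [5]) | $\Omega(1)$ | $O(1)$ | $\Theta(1)$ |
| $2$ | $\Omega(\sqrt{\log n/\log\log n})$ | $O(\sqrt{\log n}\,(\log\log n)^2)$ | $\Theta(\log\log n)$ |
| $3$ | $\Omega(\sqrt n)$ | $O(\sqrt n\log^{10}n)$ | $\Theta(\log n)$ |
| $\ge4$ | $\Omega(n^{1-1/\lceil d/2\rceil})$ | $O(n^{1-1/(12d+12)})$ | $\Theta(\log n)$ |

We make four contributions.

1) We determine the ratio with departures for three resources, the case of [1], up to logarithmic factors. In particular, no logarithmic overload guarantee survives departures.
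2) For every fixed $d$, we beat the unrelated-machine lower bound by a polynomial factor. The saving in the exponent is of order $1/d$, and this order is optimal.
3) For two resources with departures, we prove a nearly tight bound that is exponentially smaller than the bound for three.
4) Without departures, we determine the order of the ratio for every fixed $d$.

The main new work is in the four algorithms. The lower bounds adapt known adversaries, and those for $d=3$ can also be assembled from earlier results (see Section 6). The $O(\log n)$ upper bound is from [5].

Section 2 defines the problem and proves the lower bounds. Sections 3, 4 and 5 give the algorithms for three, any fixed number of, and two resources. Section 6 reviews earlier work, and Section 7 concludes.

## 2 Preliminaries

### 2.1 A Motivation Example

Take one hub rack and $g^2$ leaf racks. Suppose that a tenant of type $a$ fits only on leaf $a$, where it adds load $1$, or on the hub, where it adds load $1/g$. Three resources suffice to arrange this.

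Release tenants of type $a$ one at a time. If the scheduler puts $g$ of them on the leaf, the leaf has load $g$. Otherwise one of them goes to the hub. In that case the others leave, and we pass to the next type. After $g^2$ types the hub has load $g$.

An offline scheduler keeps each survivor on its leaf and the short-lived tenants on the hub. Its load is at most $1$, so the ratio is about $\sqrt n$.

### 2.2 System Model

Rack $i$ has a capacity vector $c_i\in\mathbb R^d_{>0}$, known in advance. Unit request $j$ has a demand vector $v_j\in\mathbb R^d_{>0}$. A *tenant* is a batch of identical unit requests that arrive together and leave together. We call unit requests simply *requests*. In [1], $d=3$ and each request demands exactly one server.

Each request is placed on one rack when it arrives. It stays there, and is *active*, until it leaves. The scheduler learns of a departure only when it happens. The *load* of rack $i$ is $\max_r\sum_j v_{jr}/c_{ir}$, summed over the active requests on $i$.

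The *size* of $j$ on $i$ and the smallest size of $j$ are
$$p_{ij}=\max_r \frac{v_{jr}}{c_{ir}},\qquad p_j=\min_i p_{ij}.$$
A resource attaining the maximum is a *bottleneck*. We call $1/p_{ij}$ the *speed* of $i$ for $j$. Vector inequalities are coordinatewise, logarithms are binary, and hidden constants may depend on $d$.

### 2.3 Problem Definition and Main Results

The *cost* of a schedule is its largest load over all racks and times. Let OPT be the least cost of an offline schedule. An algorithm is *$\rho$-competitive* if its expected cost is at most $\rho\cdot\mathrm{OPT}$ on every fixed sequence.

In the following theorems, each upper bound is achieved deterministically for all capacities. Each lower bound holds for suitable capacities and all randomized algorithms.

**Theorem 1.** *With departures, the optimal competitive ratio is*

*(a) $\Omega(\sqrt{\log n/\log\log n})$ and $O(\sqrt{\log n}\,(\log\log n)^2)$ for $d=2$;*

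*(b) $\Omega(\sqrt n)$ and $O(\sqrt n\log^{10}n)$ for $d=3$;*

*(c) $\Omega(n^{1-1/\lceil d/2\rceil})$ and $O(n^{1-1/(12d+12)})$ for every fixed $d\ge4$.*

**Theorem 2.** *Without departures, the optimal competitive ratio is $\Theta(\log\log n)$ for $d=2$ and $\Theta(\log n)$ for every fixed $d\ge3$.*

The upper bounds use three standard reductions.

First, the sum of the sizes on a rack lies between its load and $d$ times its load. In the algorithms, *load* therefore means the sum of sizes.

Second, we round capacities and demands down to powers of two. This changes each size by a factor of at most $2$.

Third, it suffices to keep all loads at most $\rho$ under the following promise.

> **(P)** At every moment, the active requests have an assignment with load at most $1$ on each rack.

To remove the promise, divide all demands by a guess $\Lambda$, initially the smallest size of the first request. If the algorithm cannot place a request within its bound, double $\Lambda$ and start a new copy that ignores earlier requests. No doubling occurs once $\Lambda\ge\mathrm{OPT}$. The loads of all copies therefore sum to at most $4\rho\cdot\mathrm{OPT}$.

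A *pool* is a set of requests whose loads are counted separately from the others.

**Lemma 3.** *Give each rack a weight $a_i$. Give each request $j$ of a pool a volume $x_j$ and a set $U_j$ of racks of total weight at least $A$, with $p_{ij}=x_j/a_i\le s$ for $i\in U_j$. Place $j$ on a rack of $U_j$ with least pool load. If the active volume never exceeds $V$, no pool load exceeds $V/A+s$.*

**Proof.** The weighted sum of the pool loads equals the active volume. So the chosen rack has pool load at most $V/A$ before the placement. Loads rise only at placements. □

We also use the theorem of Aspnes et al. [5]: for permanent jobs on $m\ge2$ unrelated machines, with processing times in $(0,\infty]$, there is a deterministic $O(\log m)$-competitive algorithm for the maximum load. It gives the upper bound of Theorem 2 for $d\ge3$.

### 2.4 Hardness of the Online Problem

A *group* is a set of identical racks with one designated resource. A tenant has *weight $w$* on a group if its requests can be divided equally among the racks, this adds load $w$ to each rack, and the designated resource is a bottleneck. If an algorithm places an expected fraction $f$ of this tenant on the group, the group's expected average load in that resource rises by $fw$.

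A set of racks is *$Q$-expensive* for a tenant if placing an expected fraction $f$ there forces expected cost at least $fQ$. Either of the following conditions suffices.

- Each request has size at least $Q$ on each of these racks. Then some request is placed there with probability at least $f$.
- The whole tenant has size at least $nQ$ on each of these racks. Then one of them receives an expected fraction at least $f/n$.

Below, $H$ is a sufficiently large number. Unused resources get huge capacities, and unused racks get tiny ones. The adversaries depend only on the algorithm's distribution, so their sequences are fixed in advance.

The first adversary is the cyclic load transfer of [3], run with few levels.

**Lemma 4.** *Let $\ell\ge1$ and $g\ge2$ be integers, and put $\rho=g^\ell$ and $w_t=g^{t-\ell}$. Suppose there are disjoint groups $G_0$ and $G_{t,a}$, for $1\le t\le\ell$ and $0\le a<g^{\ell+1}$. Suppose that for each $(a_1,\dots,a_\ell)$ some tenant has weight $w_0$ on $G_0$ and weight $w_t$ on each $G_{t,a_t}$, and that the remaining racks are $\rho$-expensive for it. Then every algorithm has expected cost at least $\rho/(\ell+2)$ on some sequence with $\mathrm{OPT}\le1$.*

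**Proof.** Each tenant will receive a label in $\{0,\dots,\ell\}$. Let $z_t$ count the active tenants with label $t$. While $z_tw_t<\rho$ for all $t$, release the tenant with
$$a_{t+1}=\lfloor z_tw_{t+1}\rfloor<g^{\ell+1}\qquad(0\le t<\ell).$$

If an expected fraction at least $1/(\ell+2)$ goes outside its $\ell+1$ groups, label it $\ell$ and stop. The cost bound then holds. Otherwise its group at some level $t$ receives an expected fraction at least $1/(\ell+2)$. Label it $t$, and let all tenants with larger labels leave.

The vector $(z_0,\dots,z_\ell)$ increases lexicographically, so eventually $z_tw_t\ge\rho$ for some $t$. For $t\ge1$, any change of $z_{t-1}$ removes all tenants labelled $t$. Hence the active tenants labelled $t$ share their level-$t$ group, and this is also true for $t=0$. That group has expected average load at least $\rho/(\ell+2)$.

Offline, place a tenant labelled $t<\ell$ on its level-$(t+1)$ group. Active tenants labelled $t$ were released at distinct values of $z_t$, so at most $1/w_{t+1}$ of them share a group. Place the tenants labelled $\ell$ on $G_0$. At most $\rho=1/w_0$ of these are active at once. All offline loads are thus at most $1$. □

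**Proof of the lower bounds in Theorem 1.** For $d\ge3$, let $\ell=\lceil d/2\rceil-1$ and $M=n\rho^2$. Use a first resource and $\ell$ further pairs of resources. Every group is a single rack.

The rack $G_0$ has capacity $\rho$ in the first resource. The rack $G_{t,a}$ has capacities $(M^a,M^{-a})$ in pair $t$. All other capacities are $H$. The tenant $(a_1,\dots,a_\ell)$ is one request, with demand $1$ in the first resource and $(w_tM^{a_t},w_tM^{-a_t})$ in pair $t$.

This tenant has the required weights. Its size on $G_{t,a}$ for $a\ne a_t$ is at least $w_tM\ge n\rho$. We use $1+\ell g^{\ell+1}$ racks, so we can take $\rho=\Omega(n^{\ell/(\ell+1)})$.

For $d=2$, let $\ell=1$. Let $G_0$ be one rack of capacity $(g,H)$, and let $G_{1,a}$ consist of $g^a$ racks of capacity $(g^{-a},g^a)$. Tenant $a$ has $g^a$ requests of demand $(g^{-a},g^a)$. Its weights are $1/g$ and $1$, and each request has size at least $g$ on every other group. We use at most $g^{g^2}$ racks, so we can take $g=\Omega(\sqrt{\log n/\log\log n})$. □

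**Proof of the lower bounds in Theorem 2.** We use the halving adversary of [6]. Let $K=2^\kappa$. We build groups $0,\dots,K-1$ and, for each interval $[l,r]$, a tenant of weight $1$ on every group in $[l,r]$. The other racks will be $\kappa$-expensive for it. The first resource is designated throughout.

- For $d\ge3$, group $i$ is one rack of capacity $(1,M^i,M^{-i})$, where $M=n\kappa$. The tenant is one request $(1,M^l,M^{-r})$. We can take $\kappa=\lfloor\log n\rfloor$.
- For $d=2$, group $i$ has $K^i$ racks of capacity $K^{-i}(1,M^i)$, where $M=K^K$. The tenant has $K^r$ requests of demand $K^{-r}(1,M^l)$. Each has size $K^{i-r}\max(1,M^{l-i})$ on group $i$, which is at least $K$ for $i\notin[l,r]$. We use at most $K^K$ racks, so we can take $\kappa=\Omega(\log\log n)$.

Start with $I=[0,K-1]$ and release $|I|/2$ tenants for $I$. If one of them has an expected fraction at least $1/2$ outside $I$, stop. The expected cost is then at least $\kappa/2$. Otherwise the mean, over the groups of $I$, of their expected average loads rises by at least $1/4$. Continue with the half of $I$ that has the larger mean.

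After $\kappa$ rounds the expected cost is at least $\kappa/4$. Offline, the tenants of each round occupy the discarded half, one per group. (In a round where we stop, either half will do.) So $\mathrm{OPT}\le1$. □

## 3 Algorithm for Three Resources

### 3.1 Algorithm Description

Price-table scheduling (PTS) precomputes a fractional placement for every possible request. It then rounds this placement online.

Let $N$ be the least power of two with $N\ge n$, and put
$$E_j=\{i:p_{ij}\le\min(1,Np_j)\}.$$
In an assignment given by (P), move each request $j$ that lies outside $E_j$ to its fastest rack. The moved requests now have total size at most $n/N\le1$. So there is always an assignment $k(\cdot)$ with $k(j)\in E_j$ and all loads at most $2$.

The *profile* $\pi$ of $j$ consists of the set $E=E_j$ and the numbers $\pi_i=p_{ij}/p_j\in\{1,2,4,\dots,N\}$ for $i\in E$. Put $z=v_j/p_j$. For each value $t$ occurring in $\pi$,
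$$\{i\in E:\pi_i\le t\}=\{i:tc_i\ge z\}.\tag{1}$$
A profile is thus determined by its largest value and the position of each $z_r$ among $O(n\log n)$ numbers. So the following linear program has polynomial size:
$$\min\lambda\quad\text{s.t.}\quad
\begin{cases}
\sum_{i\in E}f_{i\pi}=1,&\forall\pi\\
f_{i\pi}\,\pi_i\le Y_{ik}\,\pi_k,&\forall\pi,\ \forall i,k\in E\\
\sum_kY_{ik}\le\lambda,&\forall i\\
f,Y\ge0.
\end{cases}\tag{2}$$
Here $f_{i\pi}$ is the fraction sent to rack $i$. The price $Y_{ik}$ bounds the load that $i$ receives per unit of offline load on $k$. Programs of this form are used in oblivious routing [7].

For the rounding we use range trees [8]. Fix a resource $r$ and consider the racks sharing one value of $c_{ir}$. Rank them by each of their other two capacities. A *block* consists of those whose two ranks lie in a given product of dyadic intervals. Each rack belongs to $O(\log^2n)$ blocks.

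Now consider the racks on which $j$ has a given size and a given first bottleneck $r$. They share the value of $c_{ir}$, and they are cut out by one threshold on each other capacity. So they split into $O(\log^2n)$ blocks. Hence $E_j$ splits into $O(\log^3n)$ blocks, on each of which $p_{ij}$ is constant.

**Algorithm 1. PTS**

1. Solve (2) before any request arrives.
2. When $j$ arrives with profile $\pi$, split $E_j$ into blocks as above. Choose the block $K$ that maximizes $\sum_{i\in K}f_{i\pi}$.
3. Add $j$ to the pool of $K$, and place it on a rack of $K$ with least pool load.

### 3.2 Performance Analysis of PTS

**Lemma 5.** *Under (P), all loads of PTS are $O((\lambda+1)\log^5n)$, where $\lambda$ is the optimum of (2).*

**Proof.** Write $f_{ij}$ for the fraction of $j$ that (2) sends to $i$. Summing over the active requests gives
$$\sum_jf_{ij}p_{ij}\le\sum_jY_{i,k(j)}\,p_{k(j),j}\le2\sum_kY_{ik}\le2\lambda.$$
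Each request in the pool of $K$ sends a fraction $\Omega(1/\log^3n)$ to $K$. The active sizes in this pool therefore sum to $O(|K|\lambda\log^3n)$. By Lemma 3 with unit weights, the pool adds $O(\lambda\log^3n)+1$ to a rack. Each rack serves $O(\log^2n)$ pools. □

It remains to bound $\lambda$. The key property of three dimensions is the following. Its proof combines the sparsity of three-dimensional orders [9] with Clarkson–Shor sampling [10]. A point $p$ *dominates* $z$ if $p\ge z$.

**Lemma 6.** *Let $P$ and $Q$ be indexed families of at most $n$ points each in $\mathbb R^3$, and let $a,b\ge1$ be integers. Call $(p,q)\in P\times Q$ shallow if both points dominate some $z$ that is dominated by at most $a$ points of $P$ and at most $b$ points of $Q$. There are at most $24n(a+b)$ shallow pairs.*

**Proof.** In a family of $m$ points, call $\{p,q\}$ *isolated* if some point is dominated by $p$ and $q$ only. We first show that there are at most $3m$ isolated pairs.

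We may take the dominated point to be $z=\min(p,q)$. One of the two points, say $p$, agrees with $z$ in two coordinates. Any third point that is at least $p$ in these two coordinates is below $z$, and hence below $q$, in the remaining one. So among the points other than $p$ that are at least $p$ in these two coordinates, $q$ uniquely maximizes the remaining one. Thus $p$ and the two coordinates determine $q$, which gives the bound $3m$.

Now keep each point of $P$ with probability $1/(2a)$ and each point of $Q$ with probability $1/(2b)$, independently. A shallow pair is kept and isolated in the sample with probability at least $\frac1{2a}\cdot\frac1{2b}\cdot\frac12\cdot\frac12$. The expected sample size is at most $n(a+b)/(2ab)$. So the number of shallow pairs is at most $16ab\cdot3n(a+b)/(2ab)$. □

**Lemma 7.** *The optimum of (2) is $O(\sqrt n\log^5n)$.*

**Proof.** Apply linear programming duality to the third set of constraints. It then suffices to find, for each probability vector $\mu$ on the racks, a pair $(f,Y)$ that satisfies the other constraints and has
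$$\mathrm{cost}(Y):=\sum_i\mu_i\sum_kY_{ik}=O(\sqrt n\log^5n).$$
Raise each $\mu_i$ to the least power of two that is at least $\mu_i+1/n$. Now $\sum_i\mu_i\le4$, and $\mu$ takes $O(\log n)$ values.

Start with $Y_{ik}=\sqrt n\,\mu_k$, which costs at most $16\sqrt n$. For each profile, let $\sigma=\sum_{k\in E}1/\pi_k$ and distinguish two cases.

*Case 1: $\mu_k\pi_k\sigma\ge1/\sqrt n$ for all $k\in E$.* Put $f_{i\pi}=1/(\sigma\pi_i)$. Then $f_{i\pi}\pi_i=1/\sigma\le\sqrt n\,\mu_k\pi_k$, so the initial prices suffice.

*Case 2: some $k\in E$ violates this inequality.* Let $m=\mu_k$ and $t=\pi_k$, so that $mt\sigma<1/\sqrt n$. Let $f_{\cdot\pi}$ be uniform on
$$S=\{i\in E:\mu_i=m,\ \pi_i\le t\}.$$
For each value $u$ occurring in $\pi$, let $T_u=\{i\in E:\pi_i\le u\}$. Note that $|T_u|\le u\sigma$. Round $|S|$ and $|T_u|$ up to powers of two $a$ and $b$. Record all pairs of $S\times T_u$ in a set $\Gamma(m,t,u,a,b)$ that is shared by all profiles. Every tuple that is used satisfies
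$$mtb/u\le2mt\sigma<2/\sqrt n.\tag{3}$$

After treating all profiles, add $2t/(au)$ to $Y_{ik}$ once for each tuple whose set contains $(i,k)$. This satisfies the constraints of Case 2. Indeed, for $i\in S$ and $\pi_k=u$ we have $f_{i\pi}\pi_i\le2t/a\le Y_{ik}\pi_k$.

To bound the added cost, fix a tuple. Let $P=(tc_i)_{i:\mu_i=m}$ and $Q=(uc_k)_k$. By (1), every pair in $\Gamma(m,t,u,a,b)$ is shallow. Lemma 6, the inequality $a+b\le2ab$, and (3) bound the cost of this tuple by
$$m\cdot\frac{2t}{au}\cdot24n(a+b)\le96n\cdot\frac{mtb}{u}\le192\sqrt n.$$
There are $O(\log^5n)$ tuples. □

Lemmas 5 and 7 complete the proof of Theorem 1(b).

### 3.3 Discussion

*Small requests.* In the lower bounds for $d\ge3$, every request has demand $1$ in the first resource. Replace each tenant by $q$ copies of its request, and multiply all capacities by $q$. The weights and total sizes of the tenants do not change. The bounds therefore hold in the model of [1], even if each request occupies an arbitrarily small part of every rack.

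*Rejections.* The online algorithm of [1] may reject tenants, but this does not avoid the lower bound with departures. Consider a deterministic algorithm and equal rewards. In Lemma 4, let each rejected tenant leave at once and be released again. Offline it fits on $G_0$. Only a bounded number of acceptances can occur before the load reaches $\rho/(\ell+2)$. So for $d=3$, an algorithm that always earns a fixed positive fraction of the optimal reward must sometimes overload a rack by $\Omega(\sqrt n)$.

*Capacity spread.* Our lower bounds need very different racks. For $d\ge3$ they use exponentially large capacity ratios. If capacities in each resource differ by at most a factor $\Delta$, rounding leaves $K\le(\log\Delta+2)^d$ distinct capacity vectors. Merging equal racks into one machine and applying Lemma 3 then gives ratio $O(K)$ with departures and $O(\log 2K)$ without them.

## 4 Algorithm for Any Fixed Number of Resources

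### 4.1 Algorithm Description

Seniority-list scheduling (SLS) borrows from the Robin Hood algorithm [2] the idea of ordering heavily loaded racks by when they became so. Seniority alone is not enough here, because a request could be passed along a long chain of ever slower racks. We bound the length of this chain by letting each rack keep lists of the requests that can reach it. The lists shrink by a factor $\sqrt n$ at every step.

Let $n\ge2$, and set
$$L=2d+1,\quad R=n^{1/(12d+12)},\quad\rho=n/R,\quad G=R^L=n^{1/6}/R,\quad N_t=n^{d-t/2}.$$
A *range* is a nonempty set of the form $\{i:c_i\ge z\}$. There are at most $n^d$ ranges. The set $\tau_j=\{i:p_{ij}\le Gp_j\}$ is a range for every request $j$.

A rack is *busy* while its load exceeds $\rho$. When a rack $k$ becomes busy, it computes the following records. It keeps them unchanged until it stops being busy.

- $B_k$ is the set of racks that are busy at this moment, including $k$.
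- $W_0(k)$ is the set of all ranges with at most $n^{1/6}$ racks.
- For $0\le t<L$, $F_t(k)$ is the set of racks lying in more than $N_t/n^{2/3}$ members of $W_t(k)$.
- For $0\le t<L$,
$$W_{t+1}(k)=\bigcup_{i\in B_k\setminus\{k\}:\ k\notin F_t(i)}\{\tau\in W_t(i):k\in\tau\}.$$

**Algorithm 2. SLS, on the arrival of $j$**

1. If $\tau_j$ contains a rack that is not busy, place $j$ there and stop.
2. Otherwise let $i_0$ be a fastest rack for $j$, and set $t=0$.
3. While some $k\notin B_{i_t}\cup F_t(i_t)$ has $p_{kj}\le R\,p_{i_tj}$, set $i_{t+1}=k$ and increase $t$ by one.
4. Place $j$ on $i_t$.

### 4.2 Performance Analysis of SLS

**Lemma 8.** *Under (P), SLS places every request $j$ within $\tau_j$, and Step 3 ends with $t<L$. Moreover, $|B_k|\le n^{1/6}$ and $|F_t(k)|\le n^{5/6}$ for all records.*

**Proof.** We use induction over the placements. By (P), the active requests satisfy $\sum_jp_j\le n$. As long as each lies in its range, the total load is at most $Gn$. So at most $Gn/\rho=n^{1/6}$ racks are busy at once.

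We have $|W_0(k)|\le N_0$ and
$$|W_{t+1}(k)|\le n^{1/6}\cdot N_t/n^{2/3}=N_{t+1}.$$
In particular $W_L(k)$ is empty, since $N_L<1$. Every listed range has at most $n^{1/6}$ racks, so counting incidences gives $|F_t(k)|\le n^{1/6}n^{2/3}=n^{5/6}$.

Suppose the next request $j$ reaches Step 2, so that all of $\tau_j$ is busy. We claim that throughout Step 3,
$$t<L,\qquad p_{i_tj}\le R^tp_j,\qquad\tau_j\in W_t(i_t).$$
This holds for $t=0$, because $|\tau_j|\le n^{1/6}$.

Suppose it holds for $t$, and Step 3 selects $k$. Then $p_{kj}\le R^{t+1}p_j\le Gp_j$, so $k\in\tau_j$ and $k$ is busy. Since $k\notin B_{i_t}$, the current busy period of $k$ began after that of $i_t$. Hence $i_t\in B_k$, and $k$ computed its records from the present records of $i_t$. As $k\notin F_t(i_t)$, we obtain $\tau_j\in W_{t+1}(k)$. This list is nonempty, so $t+1<L$. The claim follows, and with it the lemma. □

**Lemma 9.** *Under (P), every load of SLS is at most $(2d+5)\rho$.*

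**Proof.** It suffices to consider a busy rack $i$. The requests placed up to and including the one that last made it busy contribute at most $\rho+G\le2\rho$. All later requests were placed in Step 4.

Let $Z=B_i\cup F_0(i)\cup\dots\cup F_{L-1}(i)$, so that $|Z|\le(L+1)n^{5/6}$. Fix an assignment given by (P). Let $j$ be one of the later requests that is still active, and let $k$ be its rack in this assignment.

- If $k\in Z$, then $p_{ij}\le Gp_{kj}$. These requests contribute at most $G|Z|\le(L+1)\rho$.
- If $k\notin Z$, then $p_{kj}>Rp_{ij}$, because Step 3 stopped at $i$. These requests contribute at most $n/R=\rho$.

The total is at most $(L+4)\rho$. □

This completes the proof of Theorem 1(c).

## 5 Algorithms for Two Resources

In this section, capacities are written $(a_i,b_i)$ and demands $(x_j,y_j)$. We use the quantity
$$\kappa_i(j)=x_j/p_{ij}=\min(a_i,\ b_ix_j/y_j).\tag{4}$$
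On every rack, it is a nondecreasing function of the single parameter $x_j/y_j$.

### 5.1 Algorithm Description with Departures

Dyadic-candidate scheduling (DCS) prefers racks on which a request fits tightly, unless looser racks offer much more total speed.

The *slack* of $j$ on $i$ is the integer $s_{ij}=\log(1/p_{ij})$. Rack $i$ is *eligible* for $j$ if $s_{ij}\ge0$. Let $W$ be the least power of four with $2^W\ge4n$. Put $\rho=\sqrt W$ and $\omega=\log W+1$.

The *$a$-side* of $j$ consists of the racks on which the first resource is a bottleneck, that is, those with $a_i/b_i\le x_j/y_j$. The *$b$-side* is defined symmetrically. We describe and analyze the $a$-side only. For the $b$-side, exchange the two resources.

Call $j$ *tiny* if it has slack at least $W$ on some rack. A tiny request has two *candidates*, namely its two sides. Both are associated with the interval $I=\mathbb Z$.

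For any other request and each $w\in\{1,2,4,\dots,W\}$, let $I_w$ be the first interval $[qw,(q+1)w)$ with $q\in\mathbb Z$ and $qw\ge\log x_j$. The $a$-side candidate of *width* $w$ consists of the $a$-side racks with $\log a_i\in I_w$. All of them are eligible.

The interval $I_1$ starts at $\log x_j$, and $I_{2w}$ starts where $I_w$ starts or where it ends. Hence the candidates of width at most $w$, taken on both sides, cover all racks with $0\le s_{ij}<w$.

The speed of a candidate is the sum of the speeds of its racks.

**Algorithm 3. DCS, on the arrival of $j$**

1. If $j$ is tiny, choose the faster candidate. Otherwise choose the candidate that maximizes $\text{speed}/\min(w,\rho)$, and call this maximum $F_j$.
2. Say the candidate is on the $a$-side and has interval $I$. Let $A_j$ be its total $a$-capacity. Add $j$ to the pool $(a,I,h)$, where $h=\lceil\log A_j\rceil$.
3. List all racks with $\log a_i\in I$ in a fixed order of nondecreasing $a_i/b_i$. The candidate is a prefix of this list. Let $A(i)$ be the total $a$-capacity up to and including $i$.
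4. Let $U_j$ be the set of eligible racks of the candidate with $A(i)>A_j/2$. Place $j$ on a rack of $U_j$ with least pool load.

### 5.2 Performance Analysis of DCS

The *volume* of a request in an $a$-side pool is $x_j$.

**Lemma 10.** *Under (P), the active volume of pool $(a,I,h)$ is $O(\omega\rho\,2^h)$.*

**Proof.** Fix an assignment given by (P). For a set $J$ of active requests, let its *leader* $j^*$ be a member that maximizes $x_j/y_j$. The sizes on a rack $k$ sum to at most $1$. So by (4), the members of $J$ on $k$ have volume
$$\sum_j p_{kj}\kappa_k(j)\le\max_j\kappa_k(j)\le\kappa_k(j^*),\tag{5}$$
where $j$ runs over these members.

If $I=\mathbb Z$, let $J$ be all active requests of the pool. Since the leader chose its faster side, the volume is at most $\sum_k\kappa_k(j^*)\le2A_{j^*}\le2^{h+1}$.

Now let $I$ have width $w$, and put $\Phi=2^h/\min(w,\rho)$. Every request of the pool has $x_jF_j\le\Phi$, and each of its candidates of width $w'$ has speed at most $F_j\min(w',\rho)$. The covering property therefore gives, for every integer $u\ge1$,
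$$\sum_{k:\,0\le s_{kj}<u}\kappa_k(j)\le8u\Phi,\qquad\sum_{k:\,s_{kj}\ge0}\kappa_k(j)\le2\omega\rho\Phi.\tag{6}$$
Within the pool, $\log x_j$ lies in a set of $w$ consecutive integers.

*Case 1: $w\le\rho$.* Let $J$ consist of the active requests of the pool with one value of $x_j$. A rack $k$ hosting some $j\in J$ has $\kappa_k(j^*)\ge\kappa_k(j)\ge x_j=x_{j^*}$, so it is eligible for the leader. By (5) and (6), $J$ has volume at most $2\omega\rho\Phi$. Summing over the $w$ values gives $2\omega\rho\,2^h$.

*Case 2: $w>\rho$.* For each $u\in\{1,2,4,\dots,W\}$, consider the active requests of the pool whose slack on their assigned rack lies in $[u-1,2u-2]$. Each request is considered exactly once. Split them into at most $W/u$ sets $J$, in each of which $\log x_j$ lies among $u$ consecutive integers.

If $j\in J$ is assigned to $k$, then $\kappa_k(j)=x_j2^{s_{kj}}$ satisfies
$$x_{j^*}\le\kappa_k(j)\le2^{3u}x_{j^*}.$$
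By the first inequality, $k$ is eligible for $j^*$. By the second and (5), the volume of $J$ on $k$ is at most $\kappa_k(j^*)\min(1,2^{3u-s_{kj^*}})$.

Group the racks by their slack for $j^*$ and apply the first bound in (6). The volume of $J$ is at most
$$24u\Phi+\sum_{e\ge0}8(3u+e+1)\Phi\,2^{-e}\le104u\Phi.$$
Summing over all $J$ and $u$ gives $104\,\omega W\Phi=104\,\omega\rho\,2^h$. □

**Proof of the upper bound in Theorem 1(a).** The racks of the chosen candidate with $A(i)>A_j/2$ have total $a$-capacity at least $A_j/2$. All of them are eligible unless $j$ is tiny. If $j$ is tiny, then $A_j\ge4nx_j$, and the ineligible ones have total $a$-capacity below $nx_j\le A_j/4$. In both cases $U_j$ has $a$-capacity at least $2^{h-3}$.

By Lemmas 3 and 10, each pool adds $O(\omega\rho)$ to a rack.

On each side, rack $i$ is associated with $\omega+1$ intervals. For each interval it is used only when $A(i)\le A_j<2A(i)$, which allows two values of $h$. So it serves at most $4(\omega+1)$ pools. Its load is $O(\omega^2\rho)=O(\sqrt{\log n}\,(\log\log n)^2)$. □

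### 5.3 Algorithm Description without Departures

Smoothing-and-window scheduling (SWS) reduces the problem to overlapping instances with $O(\log^2n)$ machines each. Let $L=\lfloor\log n\rfloor+1$.

*Smoothing.* This step is in the spirit of [4]. A *column* is a maximal set of racks with equal $a_i$, and a *row* is one with equal $b_i$. Sort each column by decreasing $b_i$ and cut it into parts of sizes $1,2,4,\dots$, the last possibly incomplete. Lower each $b_i$ to the minimum in its part.

This raises the optimal load by a factor of at most $3$. To see this, let the first part keep its requests, and move the requests of every other part to the preceding part, two racks onto one. No request grows in size.

Next, do the same in the new rows, lowering $a_i$. This second pass creates no new capacity vector. Call the distinct remaining vectors *kinds*. Each row and each column now contains at most $L$ kinds, and (P) holds with $9$ in place of $1$. From here on, sizes refer to the lowered capacities, which can only overstate the true loads.

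*Windows.* Write kind $k$ as $(\alpha_k,\beta_k)=(\log a_k,\log b_k)$. For a request $j$, put $\theta=\log(x_j/y_j)\in\mathbb Z$. By (4),
$$\xi:=\log\frac{x_j}{p_j}=\max_k\min(\alpha_k,\beta_k+\theta),\qquad\eta:=\log\frac{y_j}{p_j}=\max_k\min(\alpha_k-\theta,\beta_k).$$
Every kind satisfies
$$\log(p_{kj}/p_j)=\max(\xi-\alpha_k,\ \eta-\beta_k)\ge0.\tag{7}$$
Call $k$ *near* if this value is at most $L$. As $\theta$ grows, $\xi$ is nondecreasing and $\eta$ is nonincreasing. So the values of $\theta$ for which $k$ is near form an interval $C_k$. These intervals cover $\mathbb Z$.

Choose a subcover with as few intervals as possible. The *window* of a chosen interval $C$ is the set of kinds $k$ for which $C_k$ meets $C$.

**Algorithm 4. SWS**

1. Run one copy of the algorithm of [5] in each window, with the kinds as machines.
2. Send $j$ to a window whose interval contains $\theta$. If kind $k$ has $m_k$ racks, is near, and has $p_{kj}\le9$, give $j$ processing time $p_{kj}/m_k$ on it. Otherwise give it processing time $\infty$.
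3. Place $j$ on a least loaded rack of the selected kind.

### 5.4 Performance Analysis of SWS

**Lemma 11.** *Each window has $O(L^2)$ kinds, and each kind lies in at most three windows.*

**Proof.** Fix a kind $k$, and let $\theta\in C_k\cap C_{k'}$. By (7), $\xi\ge\alpha_k$ or $\eta\ge\beta_k$. The two cases are symmetric, so assume the first. Then $\alpha_{k'}\ge\xi-L\ge\alpha_k-L$. If also $\alpha_{k'}\le\alpha_k+L$, then $k'$ lies in one of $2L+1$ columns.

Otherwise, among the kinds whose first coordinate exceeds $\alpha_k+L$, let $k^*$ have the largest second coordinate. This kind depends only on $k$. Since $\xi\le\alpha_k+L<\alpha_{k^*}$, (7) gives $\eta\ge\beta_{k^*}$. Hence
$$\beta_{k^*}-L\le\eta-L\le\beta_{k'}\le\beta_{k^*},$$
and $k'$ lies in one of $L+1$ rows. So $C_k$ meets $O(L^2)$ intervals, which proves the first claim.

No chosen interval contains another, so they are ordered from left to right. If $C_k$ met four of them, it could replace all those strictly between the first and the last of the four. This would give a smaller cover. □

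**Proof of the upper bound in Theorem 2 for $d=2$.** Take an assignment with loads at most $9$. Move every request whose kind is not near to its fastest rack. The moved requests now have total size at most $9n/2^L\le9$. So all loads are at most $18$, and every request has finite processing time on its kind.

A request's window contains all kinds that are near for it. Thus each window has optimum at most $18$. By [5] and Lemma 11, the total size sent to kind $k$ is $O(m_k\log 2L)$. Lemma 3 now bounds every load by $O(\log 2L)+9=O(\log\log n)$. □

## 6 Related Works

For permanent jobs, the ratio on unrelated machines is $\Theta(\log n)$ [5], [6]. For vector jobs, it is $\Theta(\log d/\log\log d)$ on identical machines [11]. Im et al. [4] extend that bound to proportional capacity vectors. For general capacity vectors they prove $\Omega(\log n)$ using logarithmically many resources. Theorem 2 shows that three resources suffice for this lower bound and that two do not.

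For temporary jobs, the ratio is constant on related machines [2] and $\Theta(\sqrt n)$ under restricted assignment [2], [12]. In restricted assignment, a job has the same size on all machines that it may use. That upper bound does not apply to racks, where sizes vary. Indeed, Theorem 1(c) exceeds it from $d=5$ on. Armon et al. [3] prove the $\Omega(n/\log n)$ bound for unrelated machines, and Lemma 4 adapts their adversary.

Bar-Noy, Freund and Naor [13] prove $\Omega(\sqrt n)$ for temporary jobs on tree hierarchies of servers. The example in Section 2.1 is of this type.

Up to a factor $d$, our model is scheduling with a processing-time matrix of nonnegative rank $d$ whose machine factors are known in advance. Bhaskara et al. [14] and Maack and Jansen [15] study low-rank scheduling offline. The use of exponentially spaced coordinates to encode eligibility comes from that line of work. Combining it with [13] and [6] also yields our two lower bounds for $d=3$.

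## 7 Conclusion

In the worst case over rack capacities, the number of resources governs the cost of scheduling without migration. With unknown departure times, the optimal ratio is constant for one resource, about $\sqrt{\log n}$ for two, about $\sqrt n$ for three, and $n^{1-\Theta(1/d)}$ for larger fixed $d$. We have not determined the exact exponent for $d\ge4$. It remains open whether the lower bound $n^{1-1/\lceil d/2\rceil}$ is tight up to logarithmic factors.
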